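# Head-to-Head Minimax Theorems for Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The no free lunch (NFL) theorems give all search algorithms the same distribution of performance over the set of all cost functions. It is shown here that they cannot be strengthened to count wins and losses, even for a single well-chosen deterministic algorithm. Let algorithms make $m$ evaluations among $N$ points, with costs in $\{1,\dots,q\}$, and let $\kappa=\min(m,N-m)$ tend to infinity. Every deterministic algorithm then has a challenger whose total cost is strictly lower on all but a fraction $(4+o(1))/(\ln\kappa\,\ln\ln\kappa)$ of cost functions. Blind enumeration shows that the constant 4 is optimal. For fixed $r$ and large enough search spaces, the smallest winning margin to which $r$ random bits can hold every challenger in total cost tends to $2^{-r}$. For fixed $q$, the challenger can even dominate in all order statistics at once, and the exact exponent of its failure rate is found. The best cost found is shown to behave differently: no algorithm strictly beats another in that measure on more than half of all functions.

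## 1 Introduction

Optimization algorithms are often compared by running them on the same problems and counting how often each wins. The NFL theorems of Wolpert and Macready [WM97] do not govern such counts. They fix the distribution of each algorithm's performance separately, whereas a count of wins depends on the joint distribution.

Wolpert and Macready noticed this gap. They gave a three-point example in which the joint distribution is asymmetric, and called the phenomenon a head-to-head minimax distinction. They left several questions open. How large can the asymmetry be, and how widespread is it? Can randomization improve an algorithm's minimax behavior? Are there distinctions when performance is the best cost found? Behind these lies the minimax problem itself: which algorithm is hardest to beat, and how often can it be beaten?

Later refinements of NFL identify the function classes [SVW01] and priors [IT04] for which the separate distributions agree. Corne and Knowles [CK03] showed that comparative metrics can escape NFL in multiobjective optimization. Wolpert's survey [Wol20] still lists head-to-head behavior as a subject for future research.

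The closest quantitative work we know is that of Immorlica et al. [IKL+11], who study the "beatability" of classical algorithms in two-player duels. They note, for example, that a fixed order of search for a single hidden item almost always loses to its own cyclic shift. That trick works by reordering, which has no effect on the performance measures considered here. The use of randomization as a defense against a rival's fair gamble goes back at least to Bell and Cover [BC80].

One might hope that large asymmetries need specially matched pairs of algorithms, so that some plain algorithm is safe from them. Our main result is that for total cost, over long runs that leave many points unvisited, no deterministic algorithm is safe. The challenger imitates its opponent except for one stretch of blind sampling, which it ends when it has been lucky. This device is known in statistics as sampling to a foregone conclusion [Rob52, Ans54]. Our contribution is to show that it works against every deterministic opponent, that nothing does better against enumeration, and to compute how well it does.

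Section 2 fixes notation. Section 3 shows that enumeration is the minimax deterministic algorithm on large search spaces, and gives the minimax value for total cost. It also shows how the value falls with the number of random seeds. Section 4 presents the optimal stopping problem behind these results. Section 5 treats all monotone measures simultaneously, and then the best cost found. Section 6 lists open problems. The proofs are in the appendices.

All of the results concern the uniform distribution over cost functions and a challenger who knows the opponent and the budget. They describe what a count of wins can show a priori, and do not recommend any algorithm for practical use.

## 2 Preliminaries

The search space is $\mathcal X=\{1,\dots,N\}$ and the cost values are $\mathcal Y=\{1,\dots,q\}$, with $q\ge2$. The cost function $f$ is uniform on $\mathcal Y^{\mathcal X}$, so probabilities are fractions of the set of all cost functions.

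As in [WM97], an algorithm maps the sample seen so far to an unvisited point. Algorithms are deterministic unless we say otherwise. They are compared after $m$ steps, where $1\le m<N$, and we put
$$\kappa=\min(m,N-m).$$
*Enumeration*, written $e$, visits $1,2,3,\dots$ whatever it sees.

We use the NFL theorem in the following form. The successive costs seen by any algorithm are independent and uniform. Given its sample, so are the costs at the unvisited points.

A *performance measure* $\Phi$ is a real function of the histogram of the $m$ costs seen, with lower values preferred. Write $\Phi_a$ for the performance of $a$ on $f$. The *winning fraction* and the *margin* of a challenger $a$ against an opponent $b$ are
$$w(a,b)=P(\Phi_a<\Phi_b),\qquad M(a,b)=w(a,b)-w(b,a).$$
Our main example is *total cost*, the sum of the $m$ costs.

The standard normal density is $\varphi$, and $\Psi(z)=\int_z^\infty\varphi$.

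## 3 The minimax theorems

An adaptive algorithm might seem harder to exploit than one whose path is known in advance. On large search spaces it never is, up to a small error.

**Theorem 1** *For every performance measure and every deterministic algorithm $b$,*
$$\max_a M(a,b)\ \ge\ \max_a M(a,e)-\frac{2m^2}{N}.$$
*If $N\ge q^m+m$, the last term can be omitted.*

The proof is in Appendix A. For total cost we can find the minimax winning fraction without assuming that $N$ is much larger than $m$.

**Theorem 2** *Let performance be total cost and let $\kappa\to\infty$. Uniformly in $q$ and in the algorithms:*

i) *For every deterministic $b$ there is a deterministic $a$ with*
$$w(a,b)\ \ge\ 1-\frac{4+o(1)}{\ln\kappa\,\ln\ln\kappa}.$$

ii) *Every $a$ satisfies*
$$w(a,e)\ \le\ 1-\frac{4-o(1)}{\ln\kappa\,\ln\ln\kappa}.$$

This is proven in Appendix C. For fixed $q$, almost certain victory over $e$ requires $\kappa\to\infty$. Indeed, a challenger misses at most $\kappa$ of the points visited by $e$. With probability at least $q^{-\kappa}$ these all have cost 1, and then the challenger cannot win.

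### 3.1 Implications of the minimax theorems

The effect is already visible for $q=2$, $m=2$ and $N=4$. Let $a$ visit point 3, then point 1 if $f(3)=1$ and point 4 otherwise. Of the 16 cost functions, $a$ beats $e$ on five and loses on four. One of the losses is by 2, which restores the equality of averages required by NFL.

Theorem 2 carries this to its extreme. Take hill-descending, or simulated annealing with a fixed seed, or any other deterministic algorithm. For large $\kappa$, some other algorithm has lower total cost on almost every cost function, and the whole payment demanded by NFL is made on the vanishing remainder.

The challenger can be beaten in its turn. Since there are finitely many algorithms, there is a cycle in which each beats its predecessor on almost all functions.

### 3.2 Stochastic algorithms

Say that a stochastic algorithm $\sigma$ has *$R$ seeds* if it is a mixture of at most $R$ deterministic algorithms. The challenger knows the mixture but not the seed drawn, and margins are averaged over the seed. Put
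$$V_R=\min_{\sigma\text{ with }R\text{ seeds}}\ \max_a M(a,\sigma).$$

**Theorem 3** *Let performance be total cost, and suppose $N\ge\max(R,2)\,m$. As $m\to\infty$, with absolute implied constants,*
$$\frac1R-O\!\left(\frac1{\ln m\,\ln\ln m}\right)\ \le\ V_R\ \le\ \frac1R+O(m^{-1/3}).$$
*The upper bound is achieved by enumerating one of $R$ disjoint $m$-point sets, chosen uniformly.*

Thus in the limit each random bit halves the margin that can be taken from the best defender. With unlimited randomness the margin disappears, since uniform random search has margin zero against every algorithm (Appendix A). This gives a precise sense, sought in [WM97], in which stochastic algorithms have better minimax behavior than deterministic ones.

The proof, in Appendix D, shows that the margin against an enumeration is at most the expected fraction of shared points, up to $O(m^{-1/3})$. For this opponent and this measure, that makes quantitative the result of [WM97] that algorithms which never overlap show no asymmetry.

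## 4 An optimal stopping perspective on the minimax theorems

Points visited by both algorithms cancel from a comparison of total costs. Suppose that a challenger of $e$ visits $\tau$ points that $e$ does not. It then misses $\tau$ of the points of $e$, about which it knows nothing. Its chance of failing to win is the chance that $\tau$ fresh costs are in total at least as good as its own $\tau$. This is the one-sided $p$-value of its own sample, computed as if $\tau$ had been fixed in advance.

Accordingly, let $W_t$ be a random walk whose i.i.d. steps have mean 0, variance 1 and absolute value at most 2. Let $W'$ be an independent copy, and put
$$Z_t=W_t/\sqrt t,\qquad p_t(x)=P(W'_t\ge x).$$
Stopping times may refer to any filtration to which $W$ is adapted and in which each step is independent of the past.

**Theorem 4** *Let $L=\ln n\to\infty$. Uniformly in the step distribution:*

i) *There is a stopping time $\tau$ of $W$ with $e^{(\ln L)^2}\le\tau\le n$ for which both $E\,\Psi(Z_\tau)$ and $E\,p_\tau(W_\tau)$ are at most $(4+o(1))/(L\ln L)$.*

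ii) *Every stopping time $\tau\le n$ has $E\,p_\tau(W_\tau)\ge(4-o(1))/(L\ln L)$.*

The following heuristic explains the constant. In the time scale $\ln t$, the process $Z$ resembles an Ornstein–Uhlenbeck process [DE56]. It reaches a $p$-value of size $p\approx1/L$ at a rate of about $p\ln L$. If $v(r)$ is the optimal value with time $r$ remaining, this suggests
$$v'=-\max_p\,p\,(v-p)\ln L=-\tfrac14v^2\ln L,$$
and so $v\approx4/(r\ln L)$. The proof in Appendix B works directly with the discrete walk.

## 5 Other measures of performance

### 5.1 All monotone measures at once

Say that $a$ *dominates* $b$ on $f$ if their histograms differ and, for each $j$, $a$ sees at least as many costs $\le j$ as $b$ does. Then every order statistic of $a$ is at most that of $b$. So $a$ is no worse under any performance measure that is nondecreasing in each cost, and it is better under any that is strictly increasing.

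Define
$$\rho_j=\sqrt{\frac{j(q-j-1)}{(j+1)(q-j)}},\qquad \gamma_q=1+\sum_{j=1}^{q-2}\frac{1-\rho_j}{1+\rho_j}.$$
For example, $\gamma_2=1$ and $\gamma_3=4/3$.

**Theorem 5** *For fixed $q$ and $\kappa\to\infty$, with $a$ and $b$ ranging over deterministic algorithms,*
$$\max_b\ \min_a\ P(a\text{ does not dominate }b)=(\ln\kappa)^{-1/\gamma_q+o(1)}.$$

So the challenger need not be told which monotone measure will be used. The proof is in Appendix E.

### 5.2 The best cost found

Wolpert and Macready suggested that there may be no minimax distinctions when $\Phi$ is the lowest cost seen. In their definition, a distinction is a difference in performance that occurs for some $f$ while its negative occurs for none. For deterministic algorithms their suggestion is correct. Nevertheless, wins and losses need not be equally frequent.

**Theorem 6** *Let performance be the lowest cost seen, and let $a$ and $b$ be deterministic.*

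i) *If $(\Phi_a,\Phi_b)=(i,j)$ for some $f$, then $(\Phi_a,\Phi_b)=(j,i)$ for some $f$.*

ii) *$w(a,b)\le1/2$.*

iii) *If $m$, $q/m^2$ and $N/m^2$ all tend to infinity, then every $b$ has a challenger with margin at least $(1-3e^{-2})^2/4-o(1)$. This constant exceeds $0.088$.*

The proof is in Appendix F. We do not claim that the constant in (iii) is optimal.

## 6 Conclusions

For total cost and large $\kappa$, the equality of averages in the NFL theorems protects no deterministic algorithm from losing almost always. Enumeration is asymptotically the best deterministic defense, and the protection it gives has been determined, including the leading constant. On large enough search spaces, a fixed number $R$ of seeds reduces the challenger's limiting margin to exactly $1/R$.

Three problems remain open:

- the exact minimax margin for the best cost found, which Theorem 1 reduces to a control problem against enumeration;
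- the order of $V_R$ when $R$ grows faster than $\ln m\,\ln\ln m$;
- the corresponding values when the challenger does not know $m$.

## A Proof that enumeration is minimax

Let $b$ run through all of $\mathcal X$, visiting $x_1(f),\dots,x_N(f)$. Let $\pi$ be a uniformly random ordering of $\mathcal X$, independent of $f$. A *two-list rule* chooses at each step, from the costs it has seen so far, one of two moves:

- *imitate:* visit the first unvisited point of $x_1(f),x_2(f),\dots$;
- *explore:* visit the first unvisited point of $\pi$.

Imitation is a legal move. All earlier points of $b$'s run have been visited, so the next one can be computed from the sample. Hence for each fixed $\pi$ the rule is a deterministic algorithm.

**Lemma 1** *For a given two-list rule, the joint distribution of its cost sequence and that of $b$ does not depend on $b$.*

Proof: Put $g(i)=f(x_i(f))$. By NFL, $g$ is uniform on $\mathcal Y^{\mathcal X}$. Let $\pi'(j)$ be the position of $\pi(j)$ in $b$'s run. Given $f$, the ordering $\pi'$ is uniform, so it is independent of $g$. Relabelling $x_i(f)$ as $i$ turns the contest with $b$ on $(f,\pi)$ into the contest with $e$ on $(g,\pi')$. QED.

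It therefore suffices to analyze a two-list rule against $e$. Whatever probability or margin it achieves there, it achieves against any $b$ on average over $\pi$. Some fixed $\pi$ then does at least as well, and gives a deterministic challenger.

Random search is the rule that always explores, so its margin against $b$ is independent of $b$. Averaging over all fixed orders $b$ gives the margin between two independent random searches, which is zero. This proves the remark in Section 3.2.

In all the appendices, $A$ and $B$ denote the sets visited in $m$ steps by the challenger and the opponent. For the opponent $e$ we have $B=\{1,\dots,m\}$.

**Proof of Theorem 1.** Given $a$, define a two-list rule that simulates it. When the simulated $a$ asks for a point of $\{1,\dots,m\}$, the rule imitates. Otherwise it explores. In both cases it reports the cost found to $a$.

Run this rule against $e$. Except with probability at most $m^2/N$, the first $m$ points of $\pi$ all lie outside $B$. Fix such a $\pi$. The reported costs are independent and uniform, so the simulated run has the law of a true run of $a$. Requests inside $B$ are answered from distinct points of $B$, and the other requests from outside $B$. Given the run, the remaining costs on $B$ are independent and uniform. The pair of histograms therefore has the same law as for $(a,e)$.

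The margin of the rule is thus at least $M(a,e)-2m^2/N$, and Lemma 1 transfers this to $b$.

Finally, over all $f$, the first $m$ steps of $b$ reach at most $1+q+\dots+q^{m-1}<q^m$ points. If $N\ge q^m+m$, fix $\pi$ to begin with $m$ other points. The argument above then applies directly to $b$, with no exceptional event. QED.

## B Proof of the optimal stopping result

### B.1 Estimates for the walk

Put $t_0=\lceil e^{(\ln L)^2}\rceil$ and $K=8\sqrt{\ln L}$. Note that $t_0$ exceeds every fixed power of $L$ for large $L$, while $\ln t_0=o(L)$.

The Berry–Esseen theorem gives
$$\sup_z|p_t(z\sqrt t)-\Psi(z)|=O(t^{-1/2}).\tag{1}$$
Hoeffding's maximal inequality [Hoe63] states that $P(\max_{t\le T}|W_t|\ge x)\le2e^{-x^2/(8T)}$. Applied on dyadic blocks, it gives
$$P\Big(\max_{1\le t\le T}|Z_t|\ge z\Big)\le2(1+\log_2T)\,e^{-z^2/16}.\tag{2}$$
In particular, $|Z_t|\le K$ for all $t\le n$, except with probability $O(L^{-3})$.

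**Lemma 2** *Fix $\delta>0$. With probability $1-o(1)$, we have $p_t(W_t)\ge L^{-\delta}$ for all $0\le t\le t_0$.*

Proof: We have $p_0(0)=1$, and $P(p_t(W_t)<u)\le u$ for all $t$ and $u$. A union bound handles $t\le L^{\delta/2}$.

For larger $t$, (1) shows that $p_t(W_t)<L^{-\delta}$ forces $\Psi(Z_t)=O(L^{-\delta/4})$. For large $L$ this implies $Z_t\ge\frac12\sqrt{\delta\ln L}$. By (2), that happens for some $t\le t_0$ with probability $O((\ln L)^2L^{-\delta/64})$. QED.

### B.2 A family of test functions

Define the increasing function
$$G(z)=2\int_{-K-1}^z\frac{1-\Psi(u)}{\varphi(u)}\,du,$$
and write $G_t=G(Z_t)$. Then $G\ge0$ on $[-K-1,\infty)$ and $G''-zG'=2$. The integrand is bounded for $u\le0$, so $G(0)=O(K)$.

As $z\to\infty$ we have $G(z)-G(0)\sim2/(z\varphi(z))$ and $\Psi(z)\sim\varphi(z)/z$. Consequently
$$\Psi(z)=\frac{1+o(1)}{G(z)\ln G(z)}\quad\text{uniformly where }G(z)\ge L^{1/5}.\tag{3}$$

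On $[-K-1,K+1]$, the function $G$ and its first three derivatives are $O(L^C)$. Here and below $C$ denotes an absolute constant.

For $z\ge0$ we have $G(z)\varphi(z)\le G(0)\varphi(z)+2z$, and hence $\int_{-K}^KG\varphi=O(K^2)$. The function $G\cdot1_{[-K,K]}$ has total variation $O(L^C)$, so (1) yields
$$E[G_t;\,|Z_t|\le K]=O(\ln L)\qquad(t\ge t_0).\tag{4}$$

The function $g(x,t)=G(x/\sqrt t)$ satisfies $\partial_tg+\frac12\partial_x^2g=1/t$. Suppose that $t\ge t_0$ and $|Z_t|\le K$. Then $|Z_{t+1}|\le K+1$, and Taylor's theorem gives
$$|G_{t+1}-G_t|=O(L^Ct^{-1/2}),\qquad E[G_{t+1}-G_t\mid\mathcal F_t]=\frac1t+O(L^Ct^{-3/2}).\tag{5}$$

For a parameter $H\ge L+1$ and an exponent $\beta\in\{1,3/2\}$, put
$$r_t=H-\ln t,\qquad U_t=r_t^{-\beta}-\beta\,G_t\,r_t^{-\beta-1}.$$
For $t\le n$ we have $r_t\ge1$. Also $r_{t+1}-r_t=-1/t+O(t^{-2})$. Inserting (5), the two terms of size $\beta r_t^{-\beta-1}/t$ cancel. For $t_0\le t<n$ and $|Z_t|\le K$ we are left with
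$$E[U_{t+1}-U_t\mid\mathcal F_t]=-\frac{\beta(\beta+1)\,G_t}{t\,r_t^{\beta+2}}+O(L^Ct^{-3/2}).\tag{6}$$
The error terms sum to $O(L^{-10})$ over $t\ge t_0$.

### B.3 Proof of Theorem 4(i)

Take $H=L+1$. Let $\tau$ be the first $t\ge t_0$ at which $G_t\ge r_t/2$, or $|Z_t|>K$, or $t=n$.

On the event $\tau>t_0$ we have $U_{t_0}\le r_{t_0}^{-\beta}$. On the same event (5) gives $G_\tau\le r_\tau/2+o(1)$, and hence
$$U_\tau\ge(1-\beta/2-o(1))\,r_\tau^{-\beta}.$$
The main term of (6) is nonpositive before $\tau$. Apply optional stopping on the event $\tau>t_0$, and add the contribution $r_{t_0}^{-\beta}P(\tau=t_0)$. Since $r_{t_0}\sim L$, the two values of $\beta$ give
$$E\,r_\tau^{-1}\le\frac{2+o(1)}L,\qquad E\,r_\tau^{-3/2}=O(L^{-3/2}).\tag{7}$$

The event $|Z_\tau|>K$ has probability $O(L^{-3})$. The event $r_\tau\le L^{1/4}$, which contains the event $\tau=n$, has probability $O(L^{-9/8})$ by (7). Outside these two events $G_\tau\ge r_\tau/2$, so (3) gives
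$$\Psi(Z_\tau)\le\frac{2+o(1)}{r_\tau\ln r_\tau}.$$

Put $r_*=L/(\ln L)^4$. The part of the remaining expectation where $r_\tau\le r_*$ is
$$O\big(r_*^{1/2}\,E\,r_\tau^{-3/2}\big)=O\big(L^{-1}(\ln L)^{-2}\big).$$
Where $r_\tau>r_*$ we have $\ln r_\tau\sim\ln L$, so by (7) that part is at most $(4+o(1))/(L\ln L)$.

This proves the bound on $E\,\Psi(Z_\tau)$. The bound on $E\,p_\tau(W_\tau)$ follows from (1), because $\tau\ge t_0$. QED.

### B.4 Proof of Theorem 4(ii)

Fix $\epsilon\in(0,1)$, and take $H=(1+\epsilon)L$ and $\beta=1$. Then $\epsilon L\le r_t\le2L$ and $U_t=(r_t-G_t)/r_t^2$. Implied constants may now depend on $\epsilon$.

We first show that for $t_0\le t\le n$ and $|Z_t|\le K$,
$$\Psi(Z_t)\ge\frac{4-o(1)}{\ln L}\,U_t.\tag{8}$$
This is trivial if $U_t\le0$, so assume that $G_t<r_t\le2L$.

- If $G_t\ge\sqrt L$, then (8) follows from (3) and the inequality $1/G_t\ge4U_t$, which is equivalent to $(r_t-2G_t)^2\ge0$.
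- If $G_t<\sqrt L$, then (3) and monotonicity give $\Psi(Z_t)\ge1/(\sqrt L\ln L)$ for large $L$. Since $U_t\le1/(\epsilon L)$, (8) again follows.

Now let $\tau\le n$ be any stopping time. Let $D\in\mathcal F_{t_0}$ be the event that $\tau\ge t_0$ and $|Z_{t_0}|\le K$. Let $\nu$ be the minimum of $\tau$ and the first time $t\ge t_0$ with $|Z_t|>K$. By (6), (4) and optional stopping,
$$E[U_\nu;D]\ \ge\ E[U_{t_0};D]-\sum_{t=t_0}^{n}\frac{O(\ln L)}{t\,L^3}-O(L^{-10})\ \ge\ \frac{P(D)}{(1+\epsilon)L}-O\!\left(\frac{\ln L}{L^2}\right).$$

On $D$ we have $G_\nu\ge0$, and so $U_\nu\le1$. Outside an event of probability $O(L^{-3})$ we also have $\nu=\tau$ and $|Z_\tau|\le K$ on $D$. Therefore (8) and (1) give
$$E[p_\tau(W_\tau);\tau\ge t_0]\ \ge\ \frac{4P(\tau\ge t_0)-o(1)}{(1+\epsilon)L\ln L}.$$
Since $1/L\ge4/(L\ln L)$ for large $L$, Lemma 2 with $\delta=1$ gives
$$E[p_\tau(W_\tau);\tau<t_0]\ \ge\ \frac{4P(\tau<t_0)-o(1)}{L\ln L}.$$
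Add the two bounds and let $\epsilon\to0$. QED.

## C Proof of the minimax value for total cost

Define the *gain* of a cost $y$ to be
$$\frac{(q+1)/2-y}{\sqrt{(q^2-1)/12}}.$$
For uniform $y$ the gain is symmetric, has variance 1, and has absolute value less than 2. An algorithm wins exactly when its total gain is the larger. From now on $L=\ln\kappa$.

**Proof of Theorem 2(ii).** Let $a$ play against $e$, and put $\tau=|A\setminus B|=|B\setminus A|\le\kappa$. List the costs that $a$ sees outside $B$ as $y_1,\dots,y_\tau$, and extend the list with independent uniform values. Let $\mathcal F_t$ be generated by $f|_B$ and $y_1,\dots,y_t$.

From this information one can follow the run of $a$ until it either ends or asks for a $(t+1)$st point outside $B$. So $\tau$ is a stopping time. In either case $y_{t+1}$ is uniform and independent of $\mathcal F_t$.

Let $W$ be the walk formed by the gains of the $y_i$. Given the whole sample of $a$, the $\tau$ costs on $B\setminus A$ are independent and uniform. Hence
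$$1-w(a,e)=E\,p_\tau(W_\tau),$$
and Theorem 4(ii) applies with $n=\kappa$. QED.

**Proof of Theorem 2(i).** Given $n\le\kappa$ and a stopping rule $\tau\le n$, consider this two-list rule:

1) Imitate for $m-n$ steps.

2) Explore for $\tau$ steps, applying the stopping rule to the costs seen in this phase.

3) Imitate for the remaining $n-\tau$ steps.

Take $n=\lfloor\kappa/L^8\rfloor$, so that $\ln n\sim L$, and take $\tau$ from Theorem 4(i). By Lemma 1 we may assume that the opponent is $e$.

Let $u_1,\dots,u_n$ be the first $n$ points of $\pi$ outside $\{1,\dots,m-n\}$. Let $\xi_i$ be the gain at $u_i$, let $W_t=\xi_1+\dots+\xi_t$, and let $\chi_i$ be the indicator of $u_i\in B$. The $\xi_i$ are i.i.d. and independent of $\pi$, and
$$E\chi_i=\frac n{N-m+n}\le\frac n\kappa\le L^{-8}.\tag{9}$$

Phase 3 stays inside $B$, because at least $n-\tau$ points of $B$ are unvisited when it starts. So $A\setminus B$ consists of the $u_i$ with $i\le\tau$ and $\chi_i=0$. Given $\pi$ and the challenger's sample, $B\setminus A$ carries the same number of independent uniform costs.

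Let $\xi'$ be an independent copy of $\xi$, with walk $W'$. The challenger's lead in total gain then has the law of
$$\sum_{i\le\tau}(1-\chi_i)(\xi_i-\xi_i')=W_\tau-W'_\tau-\Delta_\tau,\qquad\text{where }\Delta_t=\sum_{i\le t}\chi_i(\xi_i-\xi_i').$$

The process $\Delta$ is a martingale with $E\Delta_t^2\le2tL^{-8}$. Apply Kolmogorov's maximal inequality on each of $O(L)$ dyadic blocks. It shows that $|\Delta_t|\le L^{-2}\sqrt t$ for all $t\le n$, except with probability $O(L^{-3})$.

By (1), the probability of not winning is therefore at most
$$E\,p_\tau(W_\tau-L^{-2}\sqrt\tau)+O(L^{-3})\ \le\ E\,\Psi(Z_\tau)+O(L^{-2})\ \le\ \frac{4+o(1)}{L\ln L}.$$
QED.

## D Proof for algorithms with $R$ seeds

**Lower bound.** Here $\kappa=m$. Let $\sigma$ be a mixture of $b_1,\dots,b_R$. By Theorem 2, each $b_i$ is beaten by some $a_i$ outside a fraction $\delta=O(1/(\ln m\ln\ln m))$ of cost functions.

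Draw two independent seeds $I$ and $J$ from the mixture, and consider
$$\operatorname{sgn}(\Phi_{b_J}-\Phi_{a_I})-\operatorname{sgn}(\Phi_{b_J}-\Phi_{b_I})-1_{\{I=J\}}.$$
This quantity is nonnegative whenever $a_I$ beats $b_I$, and it is always at least $-2$. Its middle term has mean zero by symmetry, and $P(I=J)\ge1/R$. So $E\,M(a_I,\sigma)\ge1/R-2\delta$, and some $a_i$ does at least this well.

**Upper bound.** We claim that every $a$ satisfies
$$M(a,e)\le\frac{E|A\cap B|}m+O(m^{-1/3}).\tag{10}$$

Use $\tau$ and $W$ from the proof of Theorem 2(ii). Put $k=m-\tau=|A\cap B|$ and $s_t(x)=E\operatorname{sgn}(x-W'_t)$. Then $M(a,e)=E\,s_{m-k}(W_\tau)$.

The steps are symmetric, so $E\,s_m(W_m)=0$ and $E[s_m(W_m)\mid\mathcal F_\tau]=s_{m+k}(W_\tau)$. Hence
$$M(a,e)=E\big[s_{m-k}(W_\tau)-s_{m+k}(W_\tau)\big].$$
It suffices to show that $s_{m-k}(x)-s_{m+k}(x)\le k/m+O(m^{-1/3})$ for all $x$ and $k$.

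Suppose first that $m-k<m^{2/3}$. Both terms lie in $[0,1]$ if $x\ge0$, and both lie in $[-1,0]$ if $x\le0$. Their difference is at most $1\le k/m+m^{-1/3}$.

Otherwise, put
$$h=1-2\Psi,\qquad z=\frac x{\sqrt{m-k}},\qquad c=\sqrt{\frac{m-k}{m+k}}\ \ge\ 1-\frac km.$$
By (1), the difference is $h(z)-h(cz)+O(m^{-1/3})$. For $z\le0$ we have $h(z)-h(cz)\le0$. For $z\ge0$, concavity gives $h(cz)\ge c\,h(z)$, so $h(z)-h(cz)\le1-c\le k/m$. This proves (10).

By relabelling, (10) holds for the enumeration of any $m$-point set. For disjoint sets $B_1,\dots,B_R$ we have $\sum_i|A\cap B_i|\le m$. Averaging (10) over these sets proves the upper bound of Theorem 3. QED.

## E Proof of the domination result

Write $\gamma=\gamma_q$. Constants may depend on $q$, and on a fixed $\epsilon\in(0,1)$.

For independent uniform costs $y_1,y_2,\dots$ and $1\le j<q$, let $Z^j_t$ be the count $\#\{i\le t:y_i\le j\}$, standardized to mean 0 and variance 1. The covariance matrix $\Sigma$ of the vector $(Z_t^j)_j$ is nonsingular and does not depend on $t$. For $j\le k$,
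$$\Sigma_{jk}=\sqrt{\frac{j(q-k)}{k(q-j)}}=\rho_j\cdots\rho_{k-1}.$$

Set $\rho_0=\rho_{q-1}=0$, and define
$$\lambda_k=\frac1{1+\rho_k}-\frac{\rho_{k-1}}{1+\rho_{k-1}}=\frac1{1+\rho_{k-1}}-\frac{\rho_k}{1+\rho_k}.$$
Each $\lambda_k$ is positive, since every $\rho_j<1$. The first expression makes $\sum_{k\le j}\Sigma_{jk}\lambda_k$ telescope to $1/(1+\rho_j)$. The second makes $\sum_{k>j}\Sigma_{jk}\lambda_k$ telescope to $\rho_j/(1+\rho_j)$. Thus
$$\Sigma\lambda=\mathbf 1,\qquad\lambda^T\Sigma\lambda=\mathbf 1^T\Sigma^{-1}\mathbf 1=\sum_k\lambda_k=\gamma.\tag{11}$$

**Lower bound.** Take $b=e$, with $\tau$, $y_i$ and $W$ as in the proof of Theorem 2(ii). Let $Q$ be the probability, given the sample of $a$, that $a$ fails to dominate.

Domination implies a win in total cost, so $Q\ge p_\tau(W_\tau)$. By Lemma 2 with $n=\kappa$, outside an event of probability $o(1)$ we have $Q\ge L^{-1/\gamma}$ whenever $\tau<t_0$.

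Domination also fails if $B\setminus A$ has more costs $\le j$ than $A\setminus B$ for a single $j$. For $\tau\ge t_0$, the Berry–Esseen theorem therefore gives
$$Q\ge\Psi\big(\min_jZ^j_\tau\big)-O(t_0^{-1/2}).$$

By (11), $S_t=\sqrt{t/\gamma}\,\sum_j\lambda_jZ_t^j$ is a walk with centered steps of variance 1, bounded by a constant $c$. Since the $\lambda_j$ are positive,
$$\min_jZ_t^j\le S_t/\sqrt{\gamma t}.$$
Bernstein's maximal inequality [Fre75] states that
$$P\Big(\max_{t\le T}S_t\ge x\Big)\le\exp\left(-\frac{x^2}{2(T+cx)}\right).$$

Cover $[t_0,\kappa]$ by $O(L)$ blocks of the form $[T/(1+\epsilon),T]$. In each block, the probability that $S_t\ge(1+\epsilon)\sqrt{2t\ln L}$ for some $t$ is at most $L^{-1-\epsilon+o(1)}$. So with probability $1-o(1)$ this happens in no block. In that case $Q\ge L^{-(1+\epsilon)^2/\gamma-o(1)}$ whenever $\tau\ge t_0$.

Combining the two ranges of $\tau$ and letting $\epsilon\to0$ gives $E\,Q\ge L^{-1/\gamma-o(1)}$, uniformly in $a$.

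**Upper bound.** Use the three-phase rule of Appendix C against $e$, now with $n=\lfloor\kappa^{1/3}\rfloor$. Form the $Z^j_t$ from the costs at $u_1,u_2,\dots$. As in (9), all the $u_i$ lie outside $B$ except with probability at most $n^2/\kappa\le\kappa^{-1/3}$. Fix a $\pi$ for which they do.

Put $z=\sqrt{2(1-\epsilon)(\ln L)/\gamma}$, $\Lambda=\lceil L^6\rceil$ and $n_i=\Lambda^i$. Stop at the first $n_i\le n$ with $i\ge1$ and $\min_jZ^j_{n_i}\ge z$. If there is none, stop at $n$.

There are $L^{1-o(1)}$ independent blocks $(n_{i-1},n_i]$. Call a block *lucky* if its own standardized counts are all at least $z+1$.

By (11), the $N(0,\Sigma)$ density on the cube $(z+1)\mathbf 1+[0,1]^{q-1}$ is at least $\exp(-\gamma z^2/2-O(z))$. For a standardized sum of $t$ bounded i.i.d. vectors with nonsingular covariance in fixed dimension, the probability of any convex set is within $O(t^{-1/2})$ of its Gaussian value [Ben03]. Here that error is $O(L^{-3})$. So each block is lucky with probability at least $L^{-1+\epsilon-o(1)}$, and the probability that none is lucky is at most $\exp(-L^{\epsilon-o(1)})$.

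By Chebyshev's inequality, $|Z^j_{n_i}|\le L^2$ for all $i$ and $j$, except with probability $O(L^{-3})$. In that case, at the end of a lucky block,
$$Z^j_{n_i}\ge(z+1)\sqrt{1-1/\Lambda}-L^2/\sqrt\Lambda\ge z\quad\text{for all }j.$$
So, except with probability $O(L^{-3})$, the rule stops with $\min_jZ^j_\tau\ge z$ and $\tau\ge L^6$.

The challenger then dominates unless one of the standardized counts of the $\tau$ fresh costs on $B\setminus A$ reaches $z$. This has probability at most
$$(q-1)\Psi(z)+O(L^{-3})=O(L^{-(1-\epsilon)/\gamma}).$$
Apply Lemma 1 and let $\epsilon\to0$. This proves Theorem 5. QED.

## F Proofs for the best cost found

**(i)** By symmetry we may assume that $f$ gives $\Phi_a=i<j=\Phi_b$. Let $g=\max(f,j)$. Since $b$ sees no cost below $j$ on $f$, it runs identically on $g$.

Let $x$ be the first point of $a$'s run on $f$ with $f(x)<j$. Then $x\notin B$. On $g$, the algorithm $a$ still reaches $x$ and sees $j$ there. So on $g$ we have $\Phi_a=j$ and $A\ne B$.

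The two sets have equal size, so on $g$ there is a point $x'\in B\setminus A$. Change $g(x')$ to $i$. The run of $a$ is unaffected, while $b$ still reaches $x'$, which now holds the lowest cost of the function. The new function gives $(\Phi_a,\Phi_b)=(j,i)$.

**(ii)** Consider the algorithm that runs $b$ for $m$ steps, then follows the first $m$ steps of $a$ while skipping points already seen, and then continues arbitrarily to $\min(2m,N)$ points.

If $a$ beats $b$, the minimum of this algorithm's later costs is strictly below the minimum of its first $m$. There are at most $m$ later costs, and by NFL all the costs are i.i.d. So this event has probability at most $1/2$.

**(iii)** By Theorem 1 it suffices to treat $b=e$. Put $\theta=\lfloor2q/m\rfloor/q$, so that $m\theta\to2$. Write $f(x)=\lceil q\,u(x)\rceil$, with the $u(x)$ independent and uniform on $(0,1]$. Call $x$ *low* if $u(x)\le\theta$, which can be read from $f(x)$.

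Let $a$ visit $m+1,m+2,\dots$ until it finds a low point, and spend any remaining budget on $1,2,\dots$. Only $2m$ points are involved, and two of them have equal cost with probability at most $2m^2/q=o(1)$. We may therefore compare the minima of $u$ instead of those of $f$.

Suppose that the first low point appears at step $t\le m$ and has value $u$. Then $a$ wins if all values on $B$ exceed $u$, which has probability $(1-u)^m$. Otherwise it loses exactly when it misses the best point of $B$, which has conditional probability $t/m$.

If $a$ finds no low point, it loses whenever $B$ contains one. When $B$ contains none either, wins and losses are equally likely. Thus
$$M(a,e)=\sum_{t=1}^m(1-\theta)^{t-1}\int_0^\theta\Big[(1-u)^m-\frac tm\big(1-(1-u)^m\big)\Big]du-(1-\theta)^m\big(1-(1-\theta)^m\big)+o(1).$$

Substitute $s=t/m$ and $v=mu$, and write $\eta=e^{-2}$. The right-hand side converges to
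$$\int_0^1e^{-2s}\int_0^2\big[e^{-v}-s(1-e^{-v})\big]\,dv\,ds-\eta(1-\eta),$$
which equals
$$\frac{(1-\eta)^2}2-\frac{(1+\eta)(1-3\eta)}4-\eta(1-\eta)=\frac{(1-3\eta)^2}4.$$
This completes the proof of Theorem 6. QED.
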